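# Optimal Auctions under Ex Post ROI Constraints: Beyond Decreasing Marginal Revenue and Beyond One Bidder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of one item to bidders with independent private values and public ex post return-on-investment (ROI) constraints. Lv, Bei, Zheng and Wu found the optimal auction for one bidder whose distribution has decreasing marginal revenue. We solve the one-bidder problem for every distribution with finite mean. We then turn to any number of bidders with regular distributions. For bidders with a common support, under an explicit condition that holds for example for Pareto values with exponent at least 4 and a common ROI target at least 2, we find an optimal dominant-strategy auction. It runs a lottery between the two highest bidders. For identical bidders, under a single-peakedness condition that holds for uniform, exponential and finite-mean Pareto values and every ROI target, we find an optimal Bayesian incentive compatible auction.

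## 1 Introduction

Advertisers who use auto-bidding services often specify a return-on-investment (ROI) target $M>1$: the worth of what they receive must be at least $M$ times what they pay. The constraint is *ex post* if it must hold at every realized value profile. A bidder to whom the item is worth $Mv$ then pays at most $v$ per unit of allocation, and $v$ is called her value.

Lv, Bei, Zheng and Wu [9] characterized the dominant-strategy incentive compatible (DSIC) auctions for such bidders. Their main theorem treats one bidder whose distribution has *decreasing marginal revenue* (DMR), meaning that $v(1-F(v))$ is concave. It states that, for a suitable threshold $D$, the optimal allocation and payment are

$$x(v)=\min\big\{1,(v/D)^{1/(M-1)}\big\},\qquad p(v)=\min\{v,D\}\,x(v).\tag{1}$$

This leaves two questions. The first is what replaces (1) for other distributions. Myerson's ironing does not answer it, because the ROI constraint ties the payment of each type to the allocations of all lower types. The second is how to sell to several bidders, which is the principal open problem of [9]. We settle the first question for distributions with finite mean, and we answer the second for two classes of markets.

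### 1.1 Our Results

We first remove the DMR assumption (Theorem 2). The distribution only needs a finite mean, and it may have atoms, gaps or unbounded support. Let $R$ be the posted-price revenue curve. Let $H$ be the least nonnegative, nondecreasing concave function whose tangent at each $v$ passes on or above the point $(Mv,R(v))$. The optimal revenue is $M\max H$. An optimal auction rounds the bid down to the set where $H$ bends, charges the rounded bid per unit, and allocates by a closed formula. Without DMR, its revenue can exceed that of every auction of the form (1) by a factor arbitrarily close to $M$.

We next consider DSIC auctions for $n\ge2$ regular bidders with a common support (Theorem 8). Their distributions and targets may differ. Our *runner-up auction* offers (1) to the highest bidder, with a threshold that depends on the second-highest bid. It sells the remaining probability to the second-highest bidder at her own bid. Its revenue under truthful bids bounds the DSIC optimum from above, and half of that revenue is always attainable. Under an explicit condition on the thresholds, the runner-up auction is itself DSIC and hence exactly optimal. The condition requires values bounded away from zero. We verify it for families that include Pareto and shifted exponential distributions with suitable parameters.

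Finally, we consider Bayesian incentive compatible (BIC) auctions, keeping the ROI constraints ex post (Theorem 9). We find an optimal auction for any number of i.i.d. regular bidders with any common target, under a single-peakedness condition that holds whenever $vf(v)/F(v)$ is nonincreasing. For uniform values and $M>n/(n-1)$, it earns strictly more than every DSIC auction.

### 1.2 Related work

The closest work is [9], from which we take the model, the power-law allocation (1), and the view of a payment as a Myerson payment less a rebate. Cavallo et al. [5] had earlier used the same utility function for deterministic mechanisms. Zhuang et al. [13] characterize truthful auctions when the target is also private. For several bidders they approach the best deterministic revenue, which is at least a $1/\bar r$ fraction of the optimum, where $\bar r$ is the largest possible target. For one bidder with a public target they obtain a power-law price, again under DMR. We know of no earlier solution for general one-bidder distributions, and of no exact multi-bidder optimum over randomized auctions in this model.

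Golrezaei, Lobel and Paes Leme [7] and Balseiro et al. [1] study ROI constraints that hold only in expectation. Berzack, Oshman and Talgam-Cohen [2] show that Myerson's auction remains optimal under a family of buyer constraints. That family includes ex post individual rationality, which corresponds to the boundary case $M=1$.

Several of our tools are adapted from earlier work. The function $H$ modifies Myerson's ironing [10], carried out in value space as in [6]. We obtain virtual values from multipliers on incentive constraints, in the spirit of Cai, Devanur and Weinberg [4]. Conditioning on the second-highest bid, and the factor-2 argument, come from Ronen's lookahead auction [12]. Our Bayesian analysis uses Border's theorem [3] and works with interim allocations, as in the literature on budgets [8, 11].

## 2 Preliminaries

One item is offered to $n$ bidders. Bidder $i$ has a public target $M_i\in(1,\infty)$ and a private value $v_i\ge0$. The values are independent and have finite means. If bidder $i$ wins with probability $x_i$ and pays $p_i$, her utility is

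$$u_i=\begin{cases}M_iv_ix_i-p_i&\text{if }p_i\le v_ix_i,\\-\infty&\text{otherwise.}\end{cases}$$

An auction consists of measurable functions $x_i,p_i\ge0$ of the bids, with $\sum_ix_i\le1$. Every auction is required to be individually rational, which here means that $p_i(\mathbf v)\le v_ix_i(\mathbf v)$ at every profile $\mathbf v$. We call $p_i/x_i$ the *unit price*. The revenue is $\mathbb E\sum_ip_i(\mathbf v)$.

**Definition 1 (Incentive Compatibility).** An auction is *DSIC* if truthful bidding maximizes each bidder's utility for all bids of the others. It is *BIC* if truthful bidding maximizes her expected utility when the others bid truthfully.

For one bidder the two notions coincide, and we call such an auction *truthful*. When discussing one bidder we drop her index, denote her random value by $V$, and write

$$\alpha=\frac1{M-1},\qquad k=\alpha+1=\frac M{M-1},\qquad S(v)=\Pr[V\ge v],\qquad U(v)=Mvx(v)-p(v).$$

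**Definition 2 (Admissibility).** A one-bidder auction $(x,p)$ on an interval of values is *admissible* if no type gains by underbidding.

An underbid never violates the ROI constraint. Hence fixing the other bids in a DSIC auction gives an admissible pair, and so does averaging over the other values in a BIC auction. The following facts are proved in Appendix A. The last one is due to [9].

**Lemma 1.** *If $(x,p)$ is admissible, then $(M-1)vx(v)\le U(v)\le Mv$, and $U(w)-U(v)\ge M\int_v^wx(z)\,dz$ for $v<w$. If $(x,p)$ is truthful, then $x$ is also nondecreasing.*

## 3 Optimal Auction Design for a Single Bidder without DMR

In this section $V$ has any distribution on $[0,\infty)$ with finite positive mean, and bids range over $[0,\infty)$. The revenue curve $R(v)=vS(v)$ is bounded and upper semicontinuous, and it tends to $0$ at infinity. We begin with an example in which the format (1) performs poorly.

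**Example 1.** Let $V$ take the values $K^0,\dots,K^m$, with $S(K^j)=K^{-j}$. Offer a menu whose $j$-th option is probability $(1-1/M)^{m-j}$ at unit price $K^j$. Type $K^j$ cannot afford the higher options and prefers option $j$ to the lower ones. As $K\to\infty$, the revenue tends to $M(1-(1-1/M)^{m+1})$, which is close to $M$ for large $m$.

In contrast, (1) earns at most $\sum_j\min\{(K^j/D)^\alpha,D/K^j\}$. For $D$ between two consecutive powers of $K$, the sum of the two corresponding terms is convex in $\log D$, so it is at most $1+o(1)$. The other terms sum to $o(1)$. Thus (1) earns at most $1+o(1)$, uniformly in $D$.

The optimal auction will come from the following family.

**Definition 3 (Rounding Auction).** Let $C\subset[0,\infty)$ be compact, with $0\in C$ and $D=\max C>0$. Let $\lfloor v\rfloor$ be the largest point of $C$ not exceeding $v$. The *rounding auction* of $C$ is given for $v>0$ by

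$$x(v)=\frac{(M-1)D}{Mv-\lfloor v\rfloor}\exp\left(-\int_v^D\frac{M\,dz}{Mz-\lfloor z\rfloor}\right),\qquad p(v)=\lfloor v\rfloor\,x(v),\tag{2}$$

together with $x(0)=x(0+)$ and $p(0)=0$.

The choice $C=[0,D]$ gives (1). In general the right set is found by a modified form of ironing. In this section, a prime on a concave function denotes its left derivative.

**Definition 4 (ROI Envelope).** Let $\mathcal H$ be the set of concave nondecreasing functions $G:[0,\infty)\to[0,\infty)$ such that

$$G(v)+(M-1)\,v\,G'(v)\ge R(v)\qquad\text{for all }v>0.\tag{3}$$

The *ROI envelope* $H$ is the pointwise infimum of $\mathcal H$. Its *bend set* consists of $0$ and all $v>0$ that have no neighborhood on which $H$ is affine.

**Theorem 2 (Single Bidder).** *For every $M>1$ and every value distribution with finite positive mean, the rounding auction of the bend set of $H$ is an optimal truthful auction. Its revenue is $M\max H$.*

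The proof has three steps. We first show that every rounding auction is truthful. We then show that $H$ satisfies (3) with equality wherever it bends. Finally, we use the slope of $H$ to build a revenue bound that the rounding auction attains. We write $\widetilde p_x(v)=vx(v)-\int_0^vx(z)\,dz$ for the Myerson payment of $x$.

**Lemma 3.** *Every rounding auction is truthful and satisfies $p=M\widetilde p_x$. Its allocation is nondecreasing, right-continuous, constant on each interval $[\lfloor v\rfloor,v]$, and equal to $1$ on $[D,\infty)$.*

*Proof.* For $0<v<w$, we have

$$\int_v^w\frac{M\,dz}{Mz-\lfloor z\rfloor}\ge\int_v^w\frac{M\,dz}{Mz-\lfloor v\rfloor}=\log\frac{Mw-\lfloor v\rfloor}{Mv-\lfloor v\rfloor}.$$

Hence $x(w)/x(v)\ge(Mw-\lfloor v\rfloor)/(Mw-\lfloor w\rfloor)\ge1$, with equality throughout if $\lfloor v\rfloor=\lfloor w\rfloor$. Also $x(D)=1$, and $\lfloor\cdot\rfloor$ is right-continuous. This proves the claims about $x$.

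The utility $U(v)=(Mv-\lfloor v\rfloor)x(v)$ equals $(M-1)D$ times the exponential in (2). So $U$ is locally absolutely continuous on $(0,\infty)$, with $U'=Mx$ almost everywhere. Since $0\le U(v)\le Mv$, we get $U(v)=M\int_0^vx$, that is, $p=M\widetilde p_x$. As $x$ is monotone, Myerson's lemma shows that no misreport is profitable. Finally, $p(v)\le vx(v)$ because $\lfloor v\rfloor\le v$. ∎

Let $\sigma(v)=H(v)+(M-1)vH'(v)-R(v)$ be the slack in (3), and put $\sigma(0)=0$.

**Lemma 4.** *Let $C$ be the bend set of $H$.*

1. *$H\in\mathcal H$, $H$ is bounded, and $0<H(v)\le v/M$ for $v>0$.*
2. *$\sigma=0$ on $C$.*
3. *$C$ is compact, $D=\max C$ is positive, and $H$ is constant on $[D,\infty)$.*
4. *$MH'(v)\le S(v)$ for all $v>0$.*

*Proof.* (1) The functions $v/M$ and $\sup R$ belong to $\mathcal H$. So $H$ is concave, nondecreasing, bounded and at most $v/M$. Fix $v>0$ and choose $G_j\in\mathcal H$ with $G_j(v)\to H(v)$. Since $0\le G_j'(v)\le G_j(v)/v$, we may assume that $G_j'(v)$ converges to some $s$.

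Passing to the limit in $H(z)\le G_j(v)+G_j'(v)(z-v)$ shows that $s$ is a supergradient of $H$ at $v$. Thus $H'(v)\ge s$, and the limit of (3) gives $\sigma(v)\ge0$. If $H$ vanished at a positive point, it would vanish everywhere, and so would $R$. This is excluded because the mean is positive.

(2) Suppose $\sigma(w)>0$. For small $\varepsilon>0$, obtain $G$ from $H$ by replacing its graph over $[w-\varepsilon,w+\varepsilon^2]$ with the chord. Then $G$ is concave, nondecreasing and nonnegative, and $G\le H$. Outside $(w-\varepsilon,w+\varepsilon^2]$, it has the same values and left derivatives as $H$.

As $\varepsilon\to0$, the slope of the chord tends to $H'(w)$. So on $(w-\varepsilon,w+\varepsilon^2]$ the left side of (3) tends uniformly to $R(w)+\sigma(w)$. Since $R$ is upper semicontinuous, $G\in\mathcal H$ for small $\varepsilon$. Minimality gives $G=H$. Hence $H$ is affine near $w$, and $w\notin C$.

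(3) The set $C$ is closed. By part 1, $H$ is not affine on $(0,\infty)$, so $C\ne\{0\}$. By part 2, $R\ge H$ on $C$. Since $R$ tends to $0$ while $H$ is positive and nondecreasing, $C$ is bounded. Beyond $D$, the function $H$ is affine and bounded, hence constant.

(4) This is clear for $v>D$. Otherwise let $w$ be the least point of $C$ with $w\ge v$. Then $H'(v)=H'(w)$. Concavity gives $H(w)\ge wH'(w)$, so part 2 gives $MwH'(w)\le R(w)=wS(w)\le wS(v)$. ∎

*Proof of Theorem 2.* Let $\nu$ be the measure on $(0,\infty)$ with $\nu([v,\infty))=MH'(v)$. It is concentrated on $C$. By Lemma 4(4), it is finite and satisfies $\int Z\,d\nu\le\mathbb E\,Z(V)$ for every nonnegative nondecreasing function $Z$. Define the linear functional

$$\mathcal L(x)=M\,\mathbb E\,\widetilde p_x(V)+\int\big(vx(v)-M\widetilde p_x(v)\big)\,d\nu(v).$$

Let $(x,p)$ be truthful. By Lemma 1, the rebate $Z(v)=M\widetilde p_x(v)-p(v)=U(v)-M\int_0^vx$ is nonnegative and nondecreasing. Therefore

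$$\mathbb E\,p(V)=M\,\mathbb E\,\widetilde p_x(V)-\mathbb E\,Z(V)\le M\,\mathbb E\,\widetilde p_x(V)-\int Z\,d\nu\le\mathcal L(x),\tag{4}$$

where the last step uses $p(v)\le vx(v)$.

We now evaluate $\mathcal L$ on step functions. The Myerson payment of $\mathbf 1_{[t,\infty)}$ is $t\mathbf 1_{[t,\infty)}$. Moreover, $\int_{[t,\infty)}(v-t)\,d\nu=\int_t^\infty MH'=M(H(D)-H(t))$. Hence, for every $t\ge0$,

$$\mathcal L(\mathbf 1_{[t,\infty)})=MR(t)+\int_{[t,\infty)}(v-Mt)\,d\nu(v)=MH(D)-M\sigma(t)\le MH(D).\tag{5}$$

The same upper bound holds for the zero function, and by dominated convergence it holds for $\mathbf 1_{(t,\infty)}$. Since $x$ is nondecreasing, $x=\int_0^1\mathbf 1_{\{x\ge s\}}\,ds$ is an average of such functions. Fubini's theorem now gives $\mathbb E\,p(V)\le\mathcal L(x)\le MH(D)$.

For the rounding auction of $C$, Lemma 3 gives $Z=0$, and $p(v)=vx(v)$ on $C$. So (4) holds with equality. By the same lemma, each set $\{x\ge s\}$ with $0<s\le1$ has the form $[t,\infty)$ with $t\in C$. For such $t$ we have $\sigma(t)=0$, so (5) also holds with equality. The revenue is therefore $MH(D)=M\max H$. ∎

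Restricting the bids to a closed set that contains the support does not help the seller. One can extend such an auction by rounding bids down to that set, and by allocating nothing below it. The extension is admissible and monotone, which is all that the upper bound uses.

To recover the theorem of [9], suppose that $R$ is concave on $[0,v_{\max}]$ and that the density is positive. The function $\bar R(v)=\alpha\int_0^1R(vt)\,t^{\alpha-1}dt$ is then strictly concave there and satisfies (3) with equality. Integrating (3) against $v^{\alpha-1}$ shows that $H\ge\bar R$. So $H$ equals $\bar R$ up to its maximizer $D$ and is constant afterwards. Thus $C=[0,D]$, which gives (1).

For finite supports, the theorem yields a quadratic-time algorithm. The proof is in Appendix B.

**Proposition 1.** *Suppose the positive support points are $v_1<\dots<v_m$. Put $v_0=A_0=0$ and*

$$\theta_{ij}=\frac{(M-1)v_j}{Mv_j-v_i},\qquad A_j=\max_{0\le i<j}\big\{\theta_{ij}A_i+(1-\theta_{ij})MR(v_j)\big\}.$$

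*The optimal revenue is $\max_jA_j$, and the maximizing chain of indices gives an optimal set $C$.*

## 4 Virtual Values for Multiple Bidders

When bidders compete, serving one of them has an opportunity cost. In this section we construct a virtual value for each such cost $c$. Both multi-bidder theorems will follow from a suitable choice of $c$.

**Definition 5 (Regularity).** Let $I=[\underline v,\bar v)$ with $0\le\underline v<\bar v\le\infty$. A distribution $F$ on $I$ is *regular* if it has a finite mean, its density $f$ is continuous on $I$ and positive on $(\underline v,\bar v)$, and $\phi(v)=v-S(v)/f(v)$ is nondecreasing on $(\underline v,\bar v)$.

From now on distributions are regular and bids lie in $I$. For $c\in[0,\bar v)$, let $a=\max\{c,\underline v\}$. For $v\in[a,\bar v)$, define

$$\Gamma_c(v)=\alpha\int_a^vz^\alpha(z-c)f(z)\,dz-v^kS(v),\qquad\psi_c(v)=\Big(v-\frac cM\Big)f(v)-S(v).$$

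Differentiation gives $\Gamma_c'(v)=kv^\alpha\psi_c(v)$. Note that $\psi_c$ has the sign of $\phi-c/M$. The next two lemmas are proved in Appendix C.

**Lemma 5 (Threshold).** *The function $\Gamma_c$ has a unique zero $D(c)$ in $(a,\bar v)$. It is negative on $(a,D(c))$, and $M\phi(D(c))>c$. The function $D$ is continuous on $[0,\bar v)$. It is continuously differentiable on $(\underline v,\bar v)$, where*

$$D'(c)=\frac{\alpha\int_c^{D(c)}z^\alpha f(z)\,dz}{k\,D(c)^\alpha\,\psi_c(D(c))}>0.\tag{6}$$

The optimal auctions below charge first-price payments up to some point $b$, and scaled Myerson increments beyond it:

$$p(v)=\begin{cases}vx(v)&\text{if }v\le b,\\ bx(b)+M\Big(vx(v)-bx(b)-\int_b^vx(z)\,dz\Big)&\text{if }v>b.\end{cases}\tag{7}$$

**Lemma 6 (Truthfulness).** *Let $b\in(\underline v,\bar v]$, and let $x:I\to[0,1]$ be nondecreasing, with $x(0)=0$ if $0\in I$. Suppose that $x(v)/v^\alpha$ is nondecreasing for positive $v\le b$ and nonincreasing for $v\ge b$. Then $x$ with the payment (7) is truthful.*

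The *virtual value at cost $c$* is

$$\Phi_c(v)=\begin{cases}v&\text{if }v<a,\\c&\text{if }a\le v\le D(c),\\M\phi(v)&\text{if }v>D(c).\end{cases}$$

By Lemma 5, it is nonnegative and nondecreasing on $I$.

**Lemma 7 (Revenue Bound).** *For every $c\in[0,\bar v)$ and every admissible $(x,p)$,*

$$\mathbb E\,p(V)\le\mathbb E\big[\Phi_c(V)x(V)\big].$$

*Equality holds if $x(v)$ is proportional to $v^\alpha$ on $(a,D(c)]$ and $p$ is given by (7) with $b=D(c)$.*

*Proof.* Below $a$ we simply use $p(v)\le vx(v)$. Put $b=D(c)$ and define

$$\Lambda(v)=\begin{cases}S(v)+v^{-k}\Gamma_c(v)=\alpha v^{-k}\int_a^vz^\alpha(z-c)f(z)\,dz&\text{if }a<v\le b,\\S(v)&\text{if }v>b.\end{cases}$$

This function is continuous and nonnegative, and $\Lambda(a+)=0$.

We claim that $\mu=f+\Lambda'$ is nonnegative. It vanishes above $b$. On $(a,b)$,

$$\mu(v)=kv^{-k-1}\big(v^k\psi_c(v)-\Gamma_c(v)\big).$$

If $\psi_c(v)\ge0$, this is positive because $\Gamma_c(v)<0$. Otherwise $g=c/M-\phi$ is positive and nonincreasing on $(a,v]$. The identity

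$$-\psi_c(z)=S(z)\,\frac{g(z)}{g(z)+z-c/M}$$

then shows that $\psi_c$ is nondecreasing on $[a,v]$. Integrating $\Gamma_c'$ gives $\Gamma_c(v)\le-a^kS(a)+(v^k-a^k)\psi_c(v)$. Hence

$$v^k\psi_c(v)-\Gamma_c(v)\ge a^k\big(S(a)+\psi_c(a)\big)=a^k(a-c/M)f(a)\ge0,$$

which proves the claim.

Now write $f=\mu-\Lambda'$ and integrate by parts over $(a,\bar v)$. The boundary terms vanish, because $\Lambda(a+)=0$ and $U\Lambda\le MvS(v)\to0$ as $v\to\bar v$. By Lemma 1,

$$\int Uf\,dv=\int U\mu\,dv+\int\Lambda\,dU\ge\int\big((M-1)v\mu+M\Lambda\big)x\,dv.\tag{8}$$

Since $p=Mvx-U$, it follows that

$$\int_a^{\bar v}pf\,dv\le\int_a^{\bar v}\big(vf-(M-1)v\Lambda'-M\Lambda\big)x\,dv.$$

On $(a,b)$ we have $(M-1)v\Lambda'+M\Lambda=(v-c)f$, so the coefficient of $x$ is $cf$. Above $b$, the coefficient is $Mvf-MS=M\phi f$. This proves the bound.

Under the equality hypotheses, $U=(M-1)vx$ up to $b$. Also, $U$ is locally absolutely continuous on $(a,\bar v)$, with $U'=Mx$ almost everywhere. So (8) and the estimate below $a$ are both equalities. ∎

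## 5 Optimal DSIC Auctions for Multiple Bidders

Let $n\ge2$ bidders have regular distributions on a common interval $I$. Write $\alpha_i$, $D_i$ and $\Phi_{i,c}$ for the quantities of Section 4 that belong to bidder $i$.

**Definition 6 (Runner-up Auction).** Rank the bids, breaking ties by index. Suppose bidder $i$ ranks first with bid $v$, and the runner-up bids $c$. Bidder $i$ wins with probability

$$q=\min\big\{1,(v/D_i(c))^{\alpha_i}\big\}$$

at unit price $\min\{v,D_i(c)\}$. The runner-up wins with probability $1-q$ at unit price $c$. The other bidders receive nothing and pay nothing.

Let $\rho_i(c)=D_i(c)/c$, and let $e_i(c)=cD_i'(c)/D_i(c)$ be the elasticity of the threshold.

**Theorem 8 (Dominant Strategies).** *Consider $n\ge2$ independent regular bidders with a common support. Let $W$ be the revenue of the runner-up auction under truthful bids.*

1. *Every DSIC auction earns at most $W$, and some DSIC auction earns at least $W/2$.*
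2. *Suppose that for all $i$ and all $c\in(\underline v,\bar v)$,*
$$\rho_i(c)^{\alpha_i}-1\le\min\Big\{1,\ \frac{\alpha_i}{\max_j\alpha_j}\,e_i(c)\Big\}.\tag{9}$$
*Then the runner-up auction is DSIC, and hence optimal among all DSIC auctions.*

Condition (9) forces $\underline v>0$, since $D_i(0)>0$. The following proposition, proved in Appendix D, gives cases in which it holds for every $n$.

**Proposition 2.** *Let the bidders have a common target $M$ and a common support $[\underline v,\infty)$ with $\underline v>0$. Put $\beta_i(v)=vf_i(v)/S_i(v)$. The distributions are regular and satisfy (9) in each of the following cases.*

1. *$M\ge2$, and $S_i(v)=(\underline v/v)^{B_i}$ with $B_i\ge4$ for every $i$.*
2. *For some $\gamma\ge0$ and every $i$, the function $\beta_i$ is nondecreasing, $\beta_i(v)/v^\gamma$ is nonincreasing, and $\beta_i(\underline v)\ge B_0$. Here $B_0$ is a constant that depends only on $M$ and $\gamma$.*

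The second case covers $S_i(v)=e^{-\lambda_i(v-\underline v)}$ when each $\lambda_i\underline v$ is large. In the first case the threshold is a fixed multiple of the second-highest bid. For $M=2$ and $B_i=4$, the multiple is the root $\rho\approx1.85$ of $2\rho^3-9\rho+4=0$.

*Proof of Theorem 8.* (1) Fix $i$ and $\mathbf v_{-i}$, and apply Lemma 7 with cost $c_i=\max_{j\ne i}v_j$. Averaging over $\mathbf v_{-i}$ and summing over $i$, every DSIC auction satisfies

$$\mathbb E\sum_ip_i\le\mathbb E\sum_i\Phi_{i,c_i}(v_i)\,x_i\le\mathbb E\max_i\Phi_{i,c_i}(v_i).\tag{10}$$

The runner-up auction meets the equality hypotheses of Lemma 7. That equality did not use admissibility, so the first step of (10) is an equality for this auction whether or not it is DSIC.

For the second step, consider a profile without ties, and let $c$ be the second-highest value. Every bidder except the highest has virtual value equal to her value, so the runner-up has virtual value $c$. The highest bidder $i$ has virtual value $c$ if $v_i\le D_i(c)$. Otherwise her virtual value exceeds $c$ and she receives the whole item. In both cases the whole item goes to bidders of maximum virtual value. The right side of (10) therefore equals $W$.

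For the lower bound, serve only the first-ranked bidder. With $q$ and $c$ as in Definition 6, give her probability $(1+q)/2$ and charge $(c+q\min\{v,D_i(c)\})/2$. This is at least half of the total payment in the runner-up auction. On the bids that rank first, the allocation is monotone, $U'=M_ix$, and the unit price is at most the bid. So a type that ranks first cannot gain by misreporting. The unit price is also at least $c$, and it exceeds $c$ for bids above $c$. So a type that does not rank first cannot afford any bid that does. This auction is therefore DSIC.

(2) Fix a bidder $j$ and the other bids. Let $i$ rank first among the others, with bid $w$. As the bid $v$ of bidder $j$ increases, her allocation passes through at most three phases:

- it is $0$ while she ranks third or lower;
- it is $y(v)=\max\{0,1-(w/D_i(v))^{\alpha_i}\}$ while she ranks second;
- it is $\min\{1,(v/D_j(w))^{\alpha_j}\}$ while she ranks first.

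Her payment is (7) with $b=D_j(w)$, and her allocation is $1$ from $b$ on. By Lemma 6, it suffices to show that $x(v)/v^{\alpha_j}$ is nondecreasing up to $b$. This ratio is constant in the first phase, and also in the third phase up to $b$.

The function $y$ is continuous and nondecreasing on $[\underline v,w]$. At interior points where it is positive, $v\le w$ and (9) give

$$\frac{vy'(v)}{y(v)}=\frac{\alpha_ie_i(v)}{(D_i(v)/w)^{\alpha_i}-1}\ge\frac{\alpha_ie_i(v)}{\rho_i(v)^{\alpha_i}-1}\ge\alpha_j.$$

So $y(v)/v^{\alpha_j}$ is nondecreasing. At the transition $v=w$, condition (9) gives

$$y(w)=1-\rho_i(w)^{-\alpha_i}\le\tfrac12\le\rho_j(w)^{-\alpha_j},$$

where we use continuity if $w=\underline v$. Thus the allocation can only jump upward between phases, however ties are broken. ∎

## 6 Optimal BIC Auctions for Multiple Bidders

We now let $n\ge1$ bidders share a regular distribution $F$ and a target $M$. If the highest bidder always wins, a type $v$ wins with probability $F(v)^{n-1}$. The optimal auction depends on how this probability compares with the power law, that is, on the function

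$$h(v)=F(v)^{n-1}/v^\alpha.$$

**Definition 7 (Single-Peakedness).** The market is *single-peaked* if, for some $v_0\in[\underline v,\bar v]$, the function $h$ is strictly increasing on $(\underline v,v_0)$ and nonincreasing on $(v_0,\bar v)$.

We have $vh'/h=(n-1)vf/F-\alpha$. So the condition holds for all $n$ and $M$ when $vf/F$ is nonincreasing, as it is for uniform, exponential and Pareto distributions. It always holds when $n=1$.

For $c\in[0,\bar v)$, with $a=\max\{c,\underline v\}$ and $b=D(c)$, define

$$\Delta(c)=\int_a^b\big(h(b)-h(v)\big)v^\alpha f(v)\,dv.$$

This function is continuous, and $\Delta(v_0)\le0$ whenever $v_0<\bar v$.

**Theorem 9 (Bayesian Incentives).** *Consider $n$ i.i.d. regular bidders with a common target in a single-peaked market.*

1. *If $v_0=\bar v$, the first-price auction is BIC and optimal among all BIC auctions.*
2. *If $v_0<\bar v$, let $c$ be the least number in $[0,v_0]$ with $\Delta(c)\le0$. Put $a=\max\{c,\underline v\}$ and $b=D(c)$. Then an optimal BIC auction has interim allocation*
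$$x(v)=\begin{cases}F(b)^{n-1}(v/b)^\alpha&\text{if }a\le v\le b,\\F(v)^{n-1}&\text{otherwise,}\end{cases}$$
*and interim payment (7). Its revenue is $\mathbb E\,\Phi_c(\max_iv_i)$.*

We use Border's theorem [3] in the following form. A nondecreasing function $x:I\to[0,1]$ is the interim allocation of every bidder under some single-item allocation rule if and only if $\int_v^{\bar v}(x-F^{n-1})\,dF\le0$ for all $v\in I$.

*Proof.* We first explain how the ROI constraints are met ex post. Suppose an allocation rule has interim allocation $x$, and $(x,p)$ is truthful as a one-bidder auction. Charge a bid $z$ the unit price $p(z)/x(z)$ at every profile, or zero if $x(z)=0$. This auction is individually rational. A type $v$ who bids $z$ violates her constraint with positive probability exactly when $p(z)>vx(z)$. Her expected utility is therefore the same as in the one-bidder auction, so the auction is BIC.

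(1) Lemma 6 with $b=\bar v$ shows that the first-price auction is BIC. It earns $\max_iv_i$ at every profile, and no individually rational auction can earn more.

(2) We check incentives, feasibility and optimality in turn. The choice of $c$ gives $\Delta(c)\le0$ and $c\,\Delta(c)=0$.

*Incentives.* We have $b\ge v_0$, since otherwise $h<h(b)$ on $(a,b)$ and $\Delta(c)>0$. So $x(v)/v^\alpha=h(v)$ is nonincreasing for $v\ge b$.

If $a>\underline v$, then $a=c\in(0,v_0]$ and $\Delta(c)=0$. In this case $h(a)\le h(b)$. Indeed, otherwise single-peakedness would give $h\ge h(b)$ on $[a,b]$, with strict inequality near $a$, and then $\Delta(c)<0$. It follows in all cases that $x(v)/v^\alpha$ is nondecreasing up to $b$. Thus $x$ is nondecreasing, and Lemma 6 applies.

*Feasibility.* Let $T(v)=\int_v^{\bar v}(x-F^{n-1})\,dF$. It equals $0$ for $v\ge b$, and it equals $\Delta(c)\le0$ for $v\le a$. On $(a,b)$, the integrand has the sign of $h(b)-h(v)$. By single-peakedness, this is first positive and then nonpositive, and either part may be empty. Hence $T\le\max\{T(a),T(b)\}=0$ on $[a,b]$, and Border's theorem applies.

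*Optimality.* Apply Lemma 7, with this same $c$, to the interim rules of any BIC auction. Since $\Phi_c$ is nonnegative and nondecreasing, the revenue is at most

$$\mathbb E\sum_i\Phi_c(v_i)x_i(\mathbf v)\le\mathbb E\,\Phi_c(\max_iv_i)=n\int\Phi_cF^{n-1}\,dF.$$

Our auction meets the equality hypotheses of Lemma 7, so its revenue is

$$n\int\Phi_c\,x\,dF=n\int\Phi_cF^{n-1}\,dF+nc\,\Delta(c).$$

The last term is zero, which completes the proof. ∎

For $n=1$ the theorem gives $c=0$, so the format (1) is optimal for every regular distribution. For exponential values and large $n$ we have $\Delta(0)>0$, because $D(0)$ does not depend on $n$. Then $0<a<b$, and all three ranges of values appear.

**Example 2.** Let $n\ge2$ values be uniform on $[0,1)$, so that $h(v)=v^{n-1-\alpha}$. If $M\le n/(n-1)$, then $c=0$ and $b=1-\frac1{2M}$. The optimal BIC revenue is

$$M\Big(\frac{2n}{n+1}(1-b^{n+1})-(1-b^n)\Big).$$

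If $M>n/(n-1)$, the first-price auction is optimal and earns $\mathbb E\max_iv_i=n/(n+1)$. The runner-up auction collects strictly less than $\max_iv_i$ at almost every profile. By Theorem 8(1), the DSIC optimum is then strictly below the BIC optimum. In Myerson's setting, by contrast, the two are equal.

## 7 Conclusion

We have determined the optimal auction for one ex post ROI-constrained bidder with any finite-mean distribution. For several regular bidders, we have determined the DSIC optimum under a common support and condition (9), and the BIC optimum in symmetric single-peaked markets. Both multi-bidder auctions maximize a virtual welfare. The cost that defines the virtual value is the highest competing bid in the first, and a constant in the second.

The exact DSIC optimum remains open when (9) fails, already for two bidders with values uniform on $[0,1]$. The BIC optimum for asymmetric or irregular bidders is also open.

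## A Proof of Lemma 1

The bounds on $U$ follow from $0\le p(v)\le vx(v)$ and $x\le1$. For $v<w$, admissibility gives $U(w)\ge U(v)+M(w-v)x(v)$. So $U$ is nondecreasing, and $U'\ge Mx$ wherever the derivative exists. A nondecreasing function satisfies $U(w)-U(v)\ge\int_v^wU'$, which gives the integral inequality.

Now let $(x,p)$ be truthful, and suppose that $v<w$ and $\delta=x(v)-x(w)>0$. Type $w$ does not gain by bidding $v$, so

$$p(w)\le p(v)-Mw\delta\le vx(v)-Mw\delta<vx(w).$$

Type $v$ can therefore afford the bid $w$. That bid changes her utility by $p(v)-p(w)-Mv\delta\ge M(w-v)\delta>0$, a contradiction. ∎

## B Proof of Proposition 1

We first show that every positive point $w$ of the bend set lies in the support. Suppose not. Let $L(z)=L_0+sz$ be the tangent to $H$ at $w$ with slope $s=H'(w)$, so that $L_0\ge0$. Lemma 4(2) gives $wS(w)=L_0+Msw$. For $z$ slightly above $w$,

$$\tfrac zwL_0+Msz=zS(w)=R(z)\le H(z)+(M-1)zH'(z)\le L(z)+(M-1)zs=L_0+Msz.$$

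Hence $L_0=0$ and $H(z)=L(z)$. By concavity, $H=L$ on $[0,z]$, which contradicts the choice of $w$.

By Theorem 2, it now suffices to optimize over sets $C\subseteq\{v_0,\dots,v_m\}$. Let $v_i<v_j$ be the two largest points of $C$, and write $x_C$ for its allocation, with the convention $x_{\{0\}}=1$. Continuity of $U$ at $v_j$ gives $(Mv_j-v_i)x_C(v_i)=(M-1)v_j$, that is, $x_C(v_i)=\theta_{ij}$. Formula (2) then gives

$$x_C=\theta_{ij}\,x_{C\setminus\{v_j\}}+(1-\theta_{ij})\mathbf 1_{[v_j,\infty)}.$$

The revenue $M\,\mathbb E\,\widetilde p_x(V)$ is linear in $x$. By induction, $A_j$ is the largest revenue among the sets with maximum $v_j$. ∎

## C Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* The function $\Gamma_c$ is negative just to the right of $a$. If $a>0$, this follows from $\Gamma_c(a)<0$. If $a=0$, it follows from $\Gamma_0(0)=0$ and $\psi_0(0)=-1$.

It is also positive somewhere. If $\bar v<\infty$, its limit at $\bar v$ is positive. If $\bar v=\infty$, Tonelli's theorem and the finite mean give

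$$\int_a^\infty v^{-k}\Gamma_c(v)\,dv=\int_a^\infty(z-c)f(z)\,dz-\int_a^\infty S(z)\,dz=(a-c)S(a)\ge0,$$

so the negative values near $a$ must be offset by positive ones.

Let $b$ be the first zero in $(a,\bar v)$. Since $\Gamma_c$ rises to zero, $\psi_c$ is positive at some point before $b$. By regularity it stays positive from there on. So the zero is unique, $\Gamma_c$ changes sign there, and $M\phi(b)>c$. The sign change and the continuity of $\Gamma_c$ in $c$ show that $D$ is continuous. For $c>\underline v$ we have $\partial_c\Gamma_c(v)=-\alpha\int_c^vz^\alpha f(z)\,dz$, and the implicit function theorem gives (6). ∎

*Proof of Lemma 6.* Let $v>b$. Then $x(z)\ge(z/v)^\alpha x(v)$ on $[b,v]$, so

$$U(v)=(M-1)bx(b)+M\int_b^vx(z)\,dz\ge(M-1)vx(v).$$

Thus $p(v)\le vx(v)$ for all $v$. Monotonicity of $x$ also gives $p(v)\ge bx(b)+Mb(x(v)-x(b))\ge bx(v)$ for $v>b$. So every bid $z$ with $x(z)>0$ has unit price at least $\min\{z,b\}$, and a type below $b$ cannot gain by overbidding.

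For every other deviation from $v$ to $z$, it suffices to prove

$$U(v)\ge U(z)+M(v-z)x(z).\tag{11}$$

If $v,z\ge b$, this follows from $U(v)-U(z)=M\int_z^vx$ and monotonicity. If $0<z<v\le b$, Bernoulli's inequality gives

$$U(v)=(M-1)vx(v)\ge(M-1)z\,(v/z)^kx(z)\ge(M-1)zx(z)+M(v-z)x(z).$$

The case $z=0$ is immediate from $x(0)=0$. If $z<b<v$, add (11) for the pairs $(v,b)$ and $(b,z)$, and use $x(b)\ge x(z)$. ∎

## D Proof of Proposition 2

We drop the bidder index, and we will choose $B_0>1$. In both cases $\beta$ is continuous and nondecreasing, with $\beta\ge B$ for some $B>1$. So the mean is finite and $\phi(v)=v(1-1/\beta(v))$ is increasing.

Write $D=D(c)$ and $\rho=D/c$. For $c\le z\le D$ we have $f(z)\ge BS(z)/z\ge(B/z)(D/z)^BS(D)$. Substituting this into $\Gamma_c(D)=0$ and setting $z=Dt$ gives

$$1\ge J_B(\rho):=\alpha B\int_{1/\rho}^1t^{\alpha-B-1}\Big(t-\frac1\rho\Big)\,dt.\tag{12}$$

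For $\rho>1$, the quantity $J_B(\rho)$ is strictly increasing in both $\rho$ and $B$, and it tends to infinity with $B$.

(1) For a Pareto distribution with exponent $B$, (12) is an equality. So $\rho$ does not depend on $c$, and $e(c)=1$. It remains to show that $\rho\le2^y$, where $y=1/\alpha\ge1$. Since $B\ge4$ and $t^{\alpha-1}\ge1$,

$$J_B(2^y)\ge\frac4y\int_{2^{-y}}^1t^{-4}(t-2^{-y})\,dt=\frac1y\Big(\frac23\,4^y-2+\frac43\,2^{-y}\Big).$$

The expression in parentheses equals $4/3$ at $y=1$, and its derivative exceeds $1$ for $y\ge1$. Hence $J_B(2^y)>1$, and so $\rho<2^y$.

(2) Put $Q=S(c)-S(D)$. Since $S=zf/\beta$,

$$\int_c^D(z-c)f(z)\,dz\le\int_c^DS(z)\,dz\le\frac{DQ}{\beta(c)}.$$

The equation $\Gamma_c(D)=0$ therefore gives $S(D)\le\alpha Q/\beta(c)$. Consequently $\psi_c(D)\le\beta(D)S(D)\le\alpha\rho^\gamma Q$. By (6),

$$e(c)\ge\frac{\alpha c^kQ}{kD^k\psi_c(D)}\ge\frac1{k\rho^{k+\gamma}}.$$

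Let $\rho_*>1$ solve $k\rho_*^{k+\gamma}(\rho_*^\alpha-1)=1$, and choose $B_0>1$ with $J_{B_0}(\rho_*)\ge1$. Then (12) gives $\rho\le\rho_*$. Therefore

$$\rho^\alpha-1\le\frac1{k\rho^{k+\gamma}}\le\min\{1,e(c)\},$$

which is (9). ∎
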